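# The Value of a Minimum $\ell_p$-Norm Problem Is PosSLP-Hard for Every Rational $p>1$ Except 2, with Applications to Convex Quartics

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum $\ell_p$-norm problem asks for a point of least norm in a rational polyhedron. For $p=1,2,\infty$ its optimal value can be compared exactly with 1 in polynomial time. We show that for every other fixed rational $p>1$ this comparison is at least as hard as PosSLP, the sign problem for arithmetic circuits, even if all constraints are equations. The proof constructs dual gauge programs whose optimal values are both exactly 1 and whose optimal solutions carry out a prescribed computation.

For the same exponents, the optimal value can differ from 1 by a doubly exponentially small amount. When it equals 1, the optimal solutions can have exponential length, and they can generate any number field with exactly one real embedding. For integer $p\ge3$ no other fields occur. As applications, it is PosSLP-hard to decide whether a convex quartic is nonnegative, whether a quartic is a sum of squares, and whether finitely many ellipsoids meet.

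**Key words:** gauge duality, minimum-norm problem, exact computation, PosSLP, convex quartic.

## Introduction

A basic example of the gauge programs of Freund [10] is the minimum-norm problem

$$\text{minimize }\ \|x\|_p\qquad\text{subject to }\ Mx\ge b .$$

Its gauge dual minimizes an $\ell_q$ norm, where $1/p+1/q=1$. If both programs are feasible, their optimal values satisfy $z^*v^*=1$.

For $p=1,2,\infty$ and rational data, this identity is part of an exact theory. There are short rational optimal solutions, they certify each other, and they can be found in polynomial time (see Kozlov, Tarasov and Khachiyan [11], and Cui, Li and Miao [7] for recent progress). For other exponents there are fast approximation algorithms, such as [1]. We ask whether the exact theory extends as well. Can one decide whether $z^*\le1$? If $z^*=1$, is there a short rational optimal pair?

This paper shows that, for every fixed rational $p>1$ other than 2, the first question is PosSLP-hard and the second has a negative answer. Equality constraints suffice in both cases.

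PosSLP asks whether an integer given by an arithmetic circuit is positive. With an oracle for it, one can simulate every polynomial-time decision algorithm that uses exact rational arithmetic at unit cost (Allender et al. [2]). We know of no polynomial-time algorithm for PosSLP, and Bürgisser and Jindal [6] give conditional evidence that there is none.

The closest earlier result is that of Tarasov and Vyalyi [15], who proved that semidefinite feasibility is PosSLP-hard. Slot, Steurer and Wiedmer [14] showed that convex polynomials can be minimized approximately over polyhedra in polynomial time. They left open the complexity of the exact problem, and whether it has short rational witnesses in degree four. The case $p=4$ of our results gives hardness in degree four and rules out such witnesses.

The difficulty is that a reduction must control the optimal *value* to exponentially many digits. The dual of a semidefinite program is semidefinite, and can be written beside the primal to fix the value. The dual of an $\ell_p$ problem has a different exponent, so this device is not available. Instead we construct rational affine subspaces that touch the unit $\ell_p$ sphere at very complicated points. A circuit is first encoded, by means of unit quaternions, in a singular point of a cubic polynomial. That point is then converted into a case of equality in Hölder's inequality.

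We prove no complexity upper bounds for these exponents, and we make no claim about irrational $p$.

Section 1 fixes notation. Section 2 constructs the cubics. Section 3 converts them into dual gauge programs and proves the main theorems. Section 4 treats convex quartics, piecewise polynomial objectives and ellipsoidal constraints.

## 1. Preliminaries

The Euclidean norm is written $|\cdot|$. For a polynomial $R$, let $\|R\|$ be the sum of the absolute values of its coefficients, so that $\|RS\|\le\|R\|\,\|S\|$. The *length* of rational data is the length of its binary encoding. The exponent $p$ is fixed, and all polynomial bounds may depend on it.

Let $X=\{x\mid Mx=b\}$ be a nonempty rational affine subspace that does not contain the origin. Put

$$X^\dagger=\{y\mid y^Tx=1\text{ for all }x\in X\}=\{M^T\mu\mid b^T\mu=1\}.$$

This is a subspace of the same kind, it is computable in polynomial time, and $X^{\dagger\dagger}=X$. Our dual gauge programs are

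$$\text{P:}\quad\text{minimize }\ z=\|x\|_p\quad\text{subject to }\ x\in X,$$

$$\text{D:}\quad\text{minimize }\ v=\|y\|_q\quad\text{subject to }\ y\in X^\dagger .$$

**Remark 1** (Freund [10], Theorem 2). Both optimal values are attained, and $z^*v^*=1$. The same holds for any norm and its polar. For $1<p<\infty$ the optimal solutions $x^*$ and $y^*$ are unique, by strict convexity.

A *straight-line program* starts from 1 and forms each new integer as the sum, difference or product of two earlier ones. PosSLP asks whether the last integer $\nu$ is positive. A problem is *PosSLP-hard* if PosSLP has a polynomial-time many-one reduction to it. Replacing $\nu$ by $1-\nu$ shows that the complement of such a problem is also PosSLP-hard.

We need an effective form of Hilbert's identity for sums of powers (see Reznick [13]). It is proved in the appendix.

**Lemma 1.** Fix $d\ge1$. In time polynomial in $n$ one can compute $\xi_1,\dots,\xi_m\in\mathbb Q^n$, with entries in a finite set depending only on $d$, whose uniform distribution has the same moments up to degree $2d$ as the standard normal distribution. Moreover, let $\psi(t)=\sum_{h=0}^e\psi_ht^h$ be a fixed rational polynomial with $e\le d$ and all $\psi_h\ne0$. Then:

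(i) With $\gamma_h=1\cdot3\cdots(2h-1)\,\psi_{2h}$, we have
$$\frac1m\sum_j\psi(\xi_j^Ts)=\sum_{0\le h\le e/2}\gamma_h|s|^{2h}.$$

(ii) Every real polynomial $R(s)$ of degree at most $e$ equals $\sum_ju_j\psi(\xi_j^Ts)$, where $u$ is obtained from the coefficients of $R$ by a rational matrix computable in polynomial time. In particular, $\sum_j|u_j|\le\Lambda\|R\|$ for an integer $\Lambda$ computable in time polynomial in $n$.

## 2. Cubics with a Definite Node

A *cubic* is a rational polynomial $N$ of degree at most 3 on $\mathbb R^n$. We call $s^*\in\mathbb R^n$ a *definite node* of $N$ if

$$N(s^*)=0,\qquad\nabla N(s^*)=0,\qquad\nabla^2N(s^*)\text{ is positive definite}.$$

This section shows that definite nodes can be very complicated.

A *quaternion program* is a sequence $w_1,\dots,w_r$ of unit quaternions. Each term is a constant from a fixed finite set of rational unit quaternions, the conjugate of an earlier term, or the product of two earlier terms. The *output* is the $\mathbf i$-coordinate of $w_r$.

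The next proof multiplies by means of commutators, as do Ben-Or and Cleve [4]. It shrinks rotations by commutators, as in the Solovay–Kitaev theorem [8]. Computing with very small numbers is also a familiar device in reductions from PosSLP; see [9].

**Lemma 2.**

(i) For each $r$ one can write down a quaternion program with $O(r)$ terms whose output lies in $(0,2^{-2^r}]$.

(ii) From a straight-line program for $\nu$ one can compute, in polynomial time, a quaternion program whose output is positive if $\nu>0$ and negative otherwise.

PROOF: Say that a unit quaternion $g$ *carries* the real number $\alpha$, with *bound* $A$ and *error* $\rho$, if

$$|\alpha|\le A\qquad\text{and}\qquad|2(g-1)-\alpha\mathbf i|\le\rho A .$$

Suppose $g,h$ carry $\alpha,\beta$ with bounds $A,B$ and error $\rho$, where $A,B\le\rho\le1$. Then $|g-1|\le A$ and $|h-1|\le B$. We use three rules.

*Negation.* The conjugate $\bar g$ carries $-\alpha$ with bound $A$ and error $\rho$.

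*Addition.* We have $gh-1=(g-1)+(h-1)+(g-1)(h-1)$ and $2AB\le\rho(A+B)$. So $gh$ carries $\alpha+\beta$ with bound $A+B$ and error $2\rho$.

*Multiplication.* Let $\zeta=(1+\mathbf i+\mathbf j+\mathbf k)/2$, so that $\zeta\mathbf i\bar\zeta=\mathbf j$ and $\bar\zeta\mathbf i\zeta=\mathbf k$. Put

$$u=\zeta g\bar\zeta,\qquad w=\bar\zeta h\zeta,\qquad g*h=uw\bar u\bar w .$$

Then $U=2(u-1)$ is within $\rho A$ of $\alpha\mathbf j$, and $W=2(w-1)$ is within $\rho B$ of $\beta\mathbf k$. Also

$$2(g*h-1)=\tfrac12(UW-WU)\,\bar u\bar w .$$

The factor $\frac12(UW-WU)$ is within $3\rho AB$ of $\alpha\beta\mathbf i$, and $|\bar u\bar w-1|\le A+B\le2\rho$. So $g*h$ carries $\alpha\beta$ with bound $AB$ and error $5\rho$.

(i) Call $g$ an *$\varepsilon$-seed* if $0<\varepsilon\le1/10$ and $g$ carries $\varepsilon$ with bound $\varepsilon$ and error $\varepsilon$. The constant $(9999+200\mathbf i)/10001$ is a seed with $\varepsilon=400/10001$.

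Given an $\varepsilon$-seed $g$, let $h=g*g$. Let $h_1$ be the $\mathbf i$-coordinate of $h$, and put $\varepsilon'=4h_1$. Since $|2(h-1)-\varepsilon^2\mathbf i|\le5\varepsilon^3\le\varepsilon^2/2$, we have

$$\varepsilon^2\le\varepsilon'\le3\varepsilon^2,\qquad|h-1|\le\varepsilon' .$$

The quaternion $h'=\mathbf ih\bar{\mathbf i}$ satisfies $h=\overline{h'}+2h_1\mathbf i$. Hence

$$2(hh'-1)-\varepsilon'\mathbf i=\varepsilon'\mathbf i\,(h'-1).$$

As $|h'-1|=|h-1|$, the product $hh'$ is an $\varepsilon'$-seed. Since $3\varepsilon'\le(3\varepsilon)^2$, after $r$ rounds we have a seed with $\varepsilon\le2^{-2^r}$. Its $\mathbf i$-coordinate lies in $(0,\varepsilon]$.

(ii) Replace $\nu$ by $2\nu-1$, so that $\nu\ne0$. Represent each integer $\mu$ of the program by a pair $(\mu\varepsilon^e,\varepsilon^e)$ with $e\ge1$, starting from $(\varepsilon,\varepsilon)$. Operate on pairs as on unreduced fractions. This gives a program with input $\varepsilon$ and, say, $k$ operations. It adds or subtracts only terms with equal exponents, and it produces $\nu\varepsilon^e$ for some $e$.

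Simulate this program by the three rules, starting from an $\varepsilon$-seed. A term with exponent $e$ receives a bound $C\varepsilon^e$ with $C\le2^{2^k}$. Put $\rho_0=5^{-k}2^{-2^k-1}$. Using $k+3$ rounds in (i), we may assume $\varepsilon\le2^{-2^k}\rho_0$. Then the initial error and all the bounds are at most $\rho_0$.

The rules therefore apply throughout, and the error after $j$ operations is at most $5^j\rho_0\le1$. The output $\lambda$ satisfies $|2\lambda-\nu\varepsilon^e|\le\varepsilon^e/2$, so it has the sign of $\nu$. ∎

The sum of the squared equations of a circuit has degree four. Quaternions allow us to lower the degree, because their norm is multiplicative.

**Lemma 3.** From a quaternion program $w_1,\dots,w_r$ one can compute in polynomial time a cubic $N$ on $\mathbb R^{4r}$ with definite node $s^*=(w_1,\dots,w_r)$. The quadratic part of $N(s^*+\delta)$ is at least $\frac14\,33^{-r}|\delta|^2$.

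PROOF: Take quaternion variables $s_1,\dots,s_r$. If $w_j$ is a constant, let $\Gamma_j=|s_j-w_j|^2$. If $w_j=\bar w_h$, let $\Gamma_j=|s_j-\bar s_h|^2$. If $w_j=w_hw_l$, let

$$\Gamma_j=|s_j-s_hs_l|^2-(|s_h|^2-1)(|s_l|^2-1).$$

Since $|s_hs_l|^2=|s_h|^2|s_l|^2$, the terms of degree four cancel. Each $\Gamma_j$ vanishes at $s^*$ together with its gradient.

In the product case, the quadratic part of $\Gamma_j(s^*+\delta)$ is

$$|\delta_j-\delta_hw_l-w_h\delta_l|^2-4\langle w_h,\delta_h\rangle\langle w_l,\delta_l\rangle .$$

Using $|x-y|^2\ge\frac12|x|^2-|y|^2$, we see that in all three cases the quadratic part is at least $\frac12|\delta_j|^2-8\sum_{i<j}|\delta_i|^2$.

Put $N=\sum_j33^{-j}\Gamma_j$. Because $\sum_{j>i}33^{-j}\le33^{-i}/32$, the quadratic part of $N(s^*+\delta)$ is at least $\frac14\sum_i33^{-i}|\delta_i|^2$. ∎

Definite nodes can also be irrational. An example over $\mathbb Q(2^{1/3})$ appears in Bienstock, Del Pia and Hildebrand [5].

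**Lemma 4.** Every number field $\mathbb F\subset\mathbb R$ with exactly one real embedding is generated by the coordinates of a definite node of some cubic.

PROOF: For $\mathbb F=\mathbb Q$ take $N=s^2$. Otherwise let $\mathbb F=\mathbb Q(\theta_0)$. The other conjugates $\theta_1,\dots,\theta_n$ are nonreal. The $n+1$ points $(\theta_h,\theta_h^2,\dots,\theta_h^n)$ are affinely independent in $\mathbb C^n$. Let $s^*$ be the one with $h=0$, and let $\beta_0,\dots,\beta_n$ be the barycentric coordinates with respect to these points.

On $\mathbb R^n$ the function $\beta_0$ is real, and the others come in conjugate pairs $\beta_h,\beta_{h'}$. Consider the real polynomial

$$\tilde N=\beta_0\sum_{\text{pairs}}\beta_h\beta_{h'} .$$

At each of the $n+1$ points, at least two factors of every term vanish. So $\tilde N$ and its gradient vanish at all of them. The quadratic part of $\tilde N$ at $s^*$ is $\sum_{\text{pairs}}|\beta_h|^2$, which is positive definite.

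A polynomial $R$ vanishes at all $n+1$ points exactly when the minimal polynomial of $\theta_0$ divides $R(t,t^2,\dots,t^n)$. Thus the vanishing of $\tilde N$ and its gradient is a rational linear system in the coefficients of $\tilde N$. Rational solutions are dense among its real solutions. Any rational solution close enough to $\tilde N$ has a definite node at $s^*$. ∎

Let $s^*$ be a definite node of $N$, and let $\ell$ be a rational affine function. We call $(N,s^*,\ell)$ *$\eta$-normal* if

$$\big\|N-|s|^2\big\|\le\eta,\qquad\|s^*\|_\infty\le\eta,\qquad\|\ell\|\le\eta .$$

**Remark 2.** For any rational $\eta>0$, such a triple can be made $\eta$-normal by an invertible rational affine change of variables, followed by multiplying $N$ by a positive rational and $\ell$ by a rational in $(0,1]$. For the cubics of Lemma 3 this takes time polynomial in $r$ and in the lengths of $\eta$ and $\ell$.

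PROOF: Write $N(s^*+\delta)=\delta^TH\delta+C(\delta)$, where $C$ is a cubic form. Choose a rational invertible $T$ with $T^THT$ close to the identity. Then choose a rational $\varepsilon>0$ so small that

$$\varepsilon^{-2}N(s^*+\varepsilon Tu)=u^TT^THTu+\varepsilon C(Tu)$$

is within $\eta/2$ of $|u|^2$.

Next choose a rational point $\tilde s$ near $s^*$, and substitute $s=\tilde s+\varepsilon Tu$. The rational polynomial $\varepsilon^{-2}N(\tilde s+\varepsilon Tu)$ is the translate of the one above by $u^*=(\varepsilon T)^{-1}(s^*-\tilde s)$. It meets the first two requirements once $u^*$ is small enough. Finally, scale $\ell$.

In Lemma 3 the eigenvalues of $H$ lie between $2^{-O(r)}$ and $2^{O(r)}$. So polynomially many digits of $s^*$ suffice at each step, with $T$ obtained by approximate Cholesky factorization. These digits can be computed in polynomial time, because each step of a quaternion program enlarges a small error by at most a constant factor. ∎

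## 3. Dual Gauge Programs Attached to a Node

The following theorem is the central step. Its proof uses linear functionals on polynomials in place of points, as in moment relaxations [12].

**Theorem 1.** Fix a rational $p>1$ with $p\ne2$. For each $n$ there is a rational $\eta>0$, computable in time polynomial in $n$, with the following property. Let $(N,s^*,\ell)$ be $\eta$-normal on $\mathbb R^n$, and put $\lambda=\ell(s^*)$. From $N$ and $\ell$ alone one can compute in polynomial time a pair P, D such that:

(i) $z^*-1$ has the same sign as $\lambda$, and $|z^*-1|\le|\lambda|$.

(ii) If $\ell=0$, the coordinates of $x^*$ and $y^*$ are polynomials in $s^*$ with rational coefficients. Conversely, $s^*$ is then a linear function of $x^*$, and also of $y^*$, with rational coefficients of polynomial length.

PROOF: Assume first that $p>2$. Write $p=d/a$ and $q=d/c$, where $a,c$ are coprime positive integers with

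$$a+c=d,\qquad a<c .$$

Take the vectors $\xi_j$ of Lemma 1, and put $t_j(s)=1+\xi_j^Ts$. Let $\Lambda$ be valid in Lemma 1(ii) for each of $\psi=(1+t)^a$, $(1+t)^c$ and $(1+t)^d$. We take $\eta\le1/2$ and decrease it finitely many times below. Each bound on $\eta$ depends only on $n$ and $p$ and has polynomial length. Note that $|\lambda|\le\eta$.

*Step 1: a sum of powers.* By Lemma 1(i),

$$F_0:=\frac1m\sum_jt_j^d=\sum_{0\le h\le d/2}\gamma_h|s|^{2h},\qquad\gamma_0=1 .$$

Define

$$N_i=\partial N/\partial s_i\quad(1\le i\le n),\qquad N_0=3N-\sum_{i=1}^ns_iN_i .$$

These $n+1$ polynomials have degree at most 2 and vanish at $s^*$. Also $\|N_0-|s|^2\|\le3\eta$. Put

$$F=\gamma_0+NR+\gamma_{d/2}N_0^{d/2}+\ell^{2a+1},\qquad R=\sum_{1\le h<d/2}\gamma_h|s|^{2h-2},\tag{1}$$

where the third term of $F$ is omitted if $d$ is odd.

Since $2a+1\le d$, the degree of $F$ is at most $d$. Moreover $\|F-F_0\|=O(n^d\eta)$. For small $\eta$, Lemma 1(ii) applied to $F-F_0$ gives rational weights $\omega_j$ with

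$$F=\sum_j\omega_jt_j^d,\qquad\omega_j\ge\frac1{2m}.\tag{2}$$

We may also assume that $\tau_j:=t_j(s^*)\ge1/2$ for all $j$.

*Step 2: the feasible set.* Let $V$ be the real span of the products of $N_0,\dots,N_n$ with the monomials of degree at most $a-2$. If $a=1$, this means $V=\{0\}$. Let $L$ range over the linear functionals on polynomials of degree at most $a$, and put

$$Y=\big\{\big(L(t_1^a),\dots,L(t_m^a)\big)\ \big|\ L(1)=1,\ L(V)=0\big\}.$$

This rational affine subspace can be computed in polynomial time. It does not contain 0, because the constant 1 is a combination of the $t_j^a$. Evaluation at $s^*$ is an admissible $L$. So $Y$ contains the first of the two vectors

$$\hat x=(\tau_j^a)_j,\qquad\hat y=(\tau_j^c)_j .$$

Note that

$$\hat x_j^{\,p}=\hat y_j^{\,q}=\hat x_j\hat y_j=\tau_j^d,\qquad\sum_j\omega_j\tau_j^d=F(s^*)=1+\lambda^{2a+1}.\tag{3}$$

*Step 3: pairing $Y$ with $\hat y$.* For a polynomial $S$, let $S^{[h]}$ be its Taylor term of degree $h$ at $s^*$, with $S^{[h]}=0$ for $h<0$. Expanding $t_j=\tau_j+\xi_j^T(s-s^*)$ and using (2), we find

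$$\sum_j\omega_j\tau_j^c\,t_j^a=\sum_{h=0}^a\frac{\binom ah}{\binom dh}F^{[h]} .\tag{4}$$

We examine the contribution of each term of (1).

The polynomial $N_0^{d/2}$ vanishes at $s^*$ to order at least $d/2>a$. It contributes nothing.

Because $s^*$ is a node, $N=N^{[2]}+N^{[3]}$. Euler's identity gives $(s-s^*)^T\nabla N=2N^{[2]}+3N^{[3]}$. Therefore

$$N^{[2]}=N_0+\sum_{i=1}^ns_i^*N_i,\qquad N^{[3]}=\tfrac13\Big(N_0+\sum_{i=1}^ns_iN_i\Big)-N^{[2]} .$$

It follows that $(NR)^{[h]}=N^{[2]}R^{[h-2]}+N^{[3]}R^{[h-3]}$ lies in $V$ for every $h\le a$.

Now let $x\in Y$ come from the functional $L$. Applying $L$ to (4) gives

$$\sum_j\omega_j\hat y_jx_j=1+\lambda^{2a+1}+\sum_{h=1}^a\kappa_h\lambda^{2a+1-h}L\big((\ell-\lambda)^h\big),\tag{5}$$

where $\kappa_h=\binom ah\binom{2a+1}h/\binom dh\le\binom ah$.

Put $\Delta=\|x-\hat x\|_\infty$. For $h\ge1$, the polynomial $(\ell-\lambda)^h$ vanishes at $s^*$ and has norm at most 1. Writing it as a combination of the $t_j^a$ shows that $|L((\ell-\lambda)^h)|\le\Lambda\Delta$. So (3) and (5) give

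$$\Big|\sum_j\omega_j\hat y_j(x_j-\hat x_j)\Big|\le2^a\Lambda|\lambda|^{a+1}\Delta .\tag{6}$$

*Step 4: the optimal value.* The tangent inequality for the convex function $u\mapsto u^{p/2}$ at $\hat x_j^{\,2}$ reads

$$|x_j|^p\ge\hat x_j^{\,p}+p\,\hat y_j(x_j-\hat x_j)+\tfrac p2\,\tau_j^{c-a}(x_j-\hat x_j)^2 .$$

Multiply by $\omega_j$ and sum over $j$. With $\mu=2^{-d-1}/m$ and $K=(p\,2^a\Lambda)^2/(4\mu)$, inequality (6) yields

$$\sum_j\omega_j|x_j|^p\ \ge\ 1+\lambda^{2a+1}-p\,2^a\Lambda|\lambda|^{a+1}\Delta+\mu\Delta^2\ \ge\ 1+\lambda^{2a+1}-K\lambda^{2a+2}.$$

Together with (3), this gives

$$1+\lambda^{2a+1}-K\lambda^{2a+2}\ \le\ \min_{x\in Y}\sum_j\omega_j|x_j|^p\ \le\ 1+\lambda^{2a+1}.\tag{7}$$

We require $K\eta<1$.

*Step 5: removing the weights.* A positive rational $u/w$ is a sum of polynomially many $d$-th powers of positive rationals: write the integer $uw^{d-1}$ in base $2^d$ and divide by $w^d$. So write $\omega_j=\sum_i\rho_{ji}^d$, and let $X$ be the image of $Y$ under $x\mapsto(\rho_{ji}^ax_j)_{j,i}$.

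The minimum in (7) is then $(z^*)^p$. Hence $z^*-1$ has the sign of $\lambda$, and

$$|z^*-1|\le|(z^*)^p-1|\le2|\lambda|^3\le|\lambda|/2 .$$

This proves (i). It also shows that $|v^*-1|\le|\lambda|$.

Suppose $\ell=0$. By (5), the vector $(\rho_{ji}^c\hat y_j)$ lies in $X^\dagger$. By (3), it has $\ell_q$ norm 1, and $(\rho_{ji}^a\hat x_j)\in X$ has $\ell_p$ norm 1. These two vectors are therefore $y^*$ and $x^*$. Lemma 1(ii) expresses each coordinate function $s_i$ as a combination of the $t_j^a$, and also of the $t_j^c$. This proves (ii).

Finally, let $p<2$. Carry out the construction for the exponent $q>2$ and the function $-\ell$. Then interchange the primal and the dual, using Remark 1. ∎

The proof depends on the strict inequality $a<c$, both for the degree of $\ell^{2a+1}$ and for the disappearance of $N_0^{d/2}$ from (4). The one exponent with $a=c$ is $p=2$.

**Theorem 2.** Fix $p\in[1,\infty]$, rational or infinite. Consider the problem of deciding, for rational $M$ and $b$, whether some $x$ satisfies $Mx\ge b$ and $\|x\|_p\le1$.

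(i) If $p\in\{1,2,\infty\}$, the problem is solvable in polynomial time.

(ii) Otherwise it is PosSLP-hard. This remains true if all constraints are equations and the minimum norm is promised to differ from 1.

PROOF: Part (i) is the known polynomial solvability of linear and convex quadratic programming [11].

For (ii), start with a straight-line program for $\nu$. Apply Lemma 2(ii) and then Lemma 3. Let $\ell$ be minus the output coordinate. Normalize by Remark 2 and apply Theorem 1. The resulting program has $z^*<1$ if $\nu>0$, and $z^*>1$ otherwise. ∎

The next two theorems do not depend on the complexity of PosSLP.

**Theorem 3.** Fix a rational $p>1$ with $p\ne2$. For each $r$ there are pairs P, D of length polynomial in $r$, of each of the following kinds.

(i) The value satisfies $0<z^*-1\le2^{-2^r}$.

(ii) The values are $z^*=v^*=1$. The solutions $x^*$ and $y^*$ are rational, and each has length at least $2^r-r^{O(1)}$.

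PROOF: Apply Lemma 3, Remark 2 and Theorem 1 to the program of Lemma 2(i). Taking $\ell$ to be the output coordinate gives (i).

For (ii) take $\ell=0$. The node is rational, so $x^*$ and $y^*$ are rational. The output lies in $(0,2^{-2^r}]$, and it is an affine function of $x^*$ with rational coefficients of polynomial length. Thus the common denominator of the coordinates of $x^*$ has at least $2^r-r^{O(1)}$ bits. The same argument applies to $y^*$. ∎

**Theorem 4.** Fix a rational $p>1$ with $p\ne2$.

(i) For every number field $\mathbb F\subset\mathbb R$ with exactly one real embedding, there is a pair P, D with $z^*=v^*=1$ and $\mathbb Q(x^*)=\mathbb Q(y^*)=\mathbb F$.

(ii) Suppose that the smaller of the denominators of $p$ and $q$, in lowest terms, is odd. This holds whenever $p$ or $q$ is an integer. Then for every pair P, D with $z^*=1$, the field $\mathbb Q(x^*,y^*)$ is a number field with exactly one real embedding.

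PROOF: Part (i) follows from Lemma 4, Remark 2 and Theorem 1 with $\ell=0$.

For (ii) we may assume $p>2$, by symmetry. Use $a,c,d$ as before, so that $a$ is odd. Equality holds in Hölder's inequality for $x^*$ and $y^*$. Hence $(x_j^*,y_j^*)=\pm(\tau_j^a,\tau_j^c)$, with $\tau_j\ge0$ and $\sum_j\tau_j^d=1$.

With the signs fixed, $\tau$ is the only real solution of a system of rational polynomial equations and inequalities. It is therefore algebraic. Since $a$ and $c$ are coprime, $\mathbb Q(x^*,y^*)=\mathbb Q(\tau)$.

Let $\sigma$ be a real embedding of this field. Then $\sigma x^*\in X$ and $\sigma y^*\in X^\dagger$. Let $Z$ be the random variable that takes the value $\sigma(\tau_j)/\tau_j$ with probability $\tau_j^d$, for each $j$ with $\tau_j>0$. Pairing $x^*,\sigma x^*$ with $y^*,\sigma y^*$ gives

$$EZ^a=EZ^c=EZ^{a+c}=1 .$$

If $c$ is odd, consider $(Z^a-1)(Z^c-1)$. If $c$ is even, consider $aZ^c-cZ^a+c-a$. In both cases the expression has mean zero and is positive for all real $Z\ne1$. In the second case this is the arithmetic–geometric mean inequality when $Z\ge0$, and it is clear when $Z<0$. So $Z=1$, and $\sigma$ is the identity. ∎

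## 4. Applications

### A. Convex Quartic Programming

**Theorem 5.** Consider rational quartic polynomials that are strongly convex on $\mathbb R^n$.

(i) It is PosSLP-hard to decide whether such a polynomial is nonnegative. It is also PosSLP-hard to decide whether it is a sum of squares of real polynomials.

(ii) There are such polynomials with minimum 0 whose minimizer is irrational. There are also such polynomials of length polynomial in $r$, with minimum 0, whose minimizer is rational of length at least $2^r-r^{O(1)}$.

PROOF: Take $p=4$ in Theorem 1. Then $a=1$ and $Y=\{(t_j(s))_j\mid s\in\mathbb R^n\}$. So $f=\sum_j\omega_jt_j^4-1$ has minimum $(z^*)^4-1$, which has the sign of $\lambda$. By (2) and Lemma 1,

$$\nabla^2f\succeq\frac6m\sum_jt_j^2\,\xi_j\xi_j^T=6\big((1+|s|^2)I+2ss^T\big)\succeq6I .$$

Lemmas 2 and 3 and Remark 2 now give the hardness of nonnegativity.

Let $\bar s$ minimize $f$, and put $\bar t_j=t_j(\bar s)$. Since $\nabla f(\bar s)=0$,

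$$f-f(\bar s)=\sum_j\omega_j(t_j-\bar t_j)^2\big((t_j+\bar t_j)^2+2\bar t_j^{\,2}\big).$$

Thus $f$ is nonnegative exactly when it is a sum of squares. This proves (i).

If $\ell=0$, the minimum is 0 and the minimizer is $s^*$. Part (ii) follows from Lemma 4 and from the argument of Theorem 3(ii). ∎

### B. Piecewise Polynomial Objectives

Fix a convex function $\varphi:\mathbb R\to\mathbb R$ with finitely many polynomial pieces, and with rational coefficients and breakpoints. An instance consists of positive rationals $\omega_j$, rational affine functions $u_j$ and a rational $\gamma$. The question is whether $\sum_j\omega_j\varphi(u_j(s))\le\gamma$ for some $s$.

**Theorem 6.** If every piece of $\varphi$ has degree at most 2, this problem is solvable in polynomial time. Otherwise it is PosSLP-hard.

PROOF: In the first case, splitting each $u_j$ into one variable for each piece gives a convex quadratic program, and [11] applies.

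Otherwise some piece has degree $d\ge3$. Choose a rational $\beta$ in the interior of this piece at which $\varphi$ and its first $d$ derivatives are nonzero. Let $\psi(t)$ be the polynomial that equals $\varphi(\beta+t)$ for small $t$. Take the $\gamma_h$ from Lemma 1(i) for this $\psi$. Convexity gives $\gamma_1>0$.

Given an $\eta$-normal triple, define $F$ by (1), with these $\gamma_h$ and with last term $\ell^3$. As in Step 1, for small $\eta$ we have $F=\sum_j\omega_j\psi(\xi_j^Ts)$ with positive rational weights.

The convex function $\Phi(s)=\sum_j\omega_j\varphi(\beta+\xi_j^Ts)$ agrees with $F$ on a ball about the origin of radius $n^{-O(1)}$. We may choose this radius, and then $\eta$, so that $\nabla^2F\succeq\gamma_1I$ on the ball and $s^*$ lies in the concentric ball of half the radius. Since $F(s^*)=\gamma_0+\lambda^3$ and $|\nabla F(s^*)|\le3\lambda^2$, on the ball we have

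$$\Phi(s)\ge\gamma_0+\lambda^3-3\lambda^2|s-s^*|+\tfrac12\gamma_1|s-s^*|^2 .$$

For small $\eta$ the right side exceeds $\Phi(s^*)$ on the boundary. By convexity, $\Phi$ attains its global minimum inside the ball. Hence

$$\gamma_0+\lambda^3-\frac{9\lambda^4}{2\gamma_1}\ \le\ \min\Phi\ \le\ \gamma_0+\lambda^3 .$$

So $\min\Phi-\gamma_0$ has the sign of $\lambda$, for a suitable $\eta$ of polynomial length. We conclude as in Theorem 2. ∎

### C. Ellipsoidal Constraints

Whether finitely many rational Euclidean balls meet can be decided by one convex quadratic program. For ellipsoids the situation is different.

**Theorem 7.** It is PosSLP-hard to decide whether finitely many rational ellipsoids have a common point. It is also PosSLP-hard to decide whether the minimum of a sum of Euclidean norms $\sum_h|y_h|$, over a rational affine subspace of block vectors $(y_h)$, is less than 1.

PROOF: By Lemmas 2 and 3 and Remark 2, take an $\eta$-normal triple with $\eta=1/(100n)$ for which the sign of $\lambda\ne0$ answers a given instance of PosSLP. With $N_0,\dots,N_n$ as in Step 1, consider the $2n+1$ inequalities

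$$N_0\pm N_i\le0\quad(1\le i\le n),\qquad N_0+N_1-\ell\le0 .$$

Each left side is within $7\eta$ of some polynomial $|s|^2\pm2s_i$. So each inequality defines an ellipsoid with nonempty interior.

The first $2n$ inequalities are tight at $s^*$. Their gradients there are within $\ell_1$-distance $(2n+12)\eta<2$ of $\pm2e_i$. For any $s\ne s^*$, one of these gradients therefore has positive inner product with $s-s^*$. By convexity, the first $2n$ ellipsoids meet only at $s^*$. The last ellipsoid contains $s^*$ exactly when $\lambda>0$. This proves the first assertion.

Now complete the squares, and write positive rationals as sums of rational squares, as in Step 5. Each ellipsoid takes the form $|B_hs-b_h|\le1$ with rational data. The affine subspace $X=\{(B_hs-b_h)_h\mid s\in\mathbb R^n\}$ does not contain 0, since the ellipsoids have no common interior point.

Let $z^*$ be the minimum over $X$ of the norm $\max_h|x_h|$. The ellipsoids meet exactly when $z^*\le1$. The polar norm is $\sum_h|y_h|$, and by Remark 1 its minimum over $X^\dagger$ is $1/z^*$. This minimum is less than 1 exactly when $\lambda<0$. ∎

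## Appendix: Sums of Powers

PROOF OF LEMMA 1: The vector of the first $2d$ moments of a standard normal variable is rational. It lies in the interior of the convex hull of the curve $(t,t^2,\dots,t^{2d})$, because every nonzero nonnegative polynomial has positive mean. It is therefore a rational convex combination of finitely many rational points of the curve. So there is a list of $Q$ rationals, with repetitions, whose uniform distribution has these moments. The list depends only on $d$.

We next use a standard small sample space (see Alon, Babai and Itai [3]). For each maximal prime power $\pi^k$ dividing $Q$, take the smallest field of characteristic $\pi$ with at least $\max(n,\pi^k)$ elements. Evaluate a uniformly random polynomial of degree less than $2d$ at $n$ distinct points of this field. The values are uniform and $2d$-wise independent. Map them evenly onto a set of $\pi^k$ elements.

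Taking the product over the primes gives $n$ variables that are uniform on the list and $2d$-wise independent. The sample space is uniform and has size $m=n^{O(1)}$. Let $\xi_1,\dots,\xi_m$ be its outcomes. A monomial of degree at most $2d$ involves at most $2d$ coordinates, so it has the required mean.

Part (i) is now the formula for the moments of a centered normal variable of variance $|s|^2$.

For (ii), let $L$ be a nonzero linear functional on the polynomials of degree at most $e$. Since all $\psi_h\ne0$, the function $H(\xi)=L(\psi(\xi^Ts))$ is a nonzero polynomial in $\xi$ of degree at most $d$. The average of $H(\xi_j)^2$ equals the normal mean of $H^2$, which is positive. So $L$ does not annihilate all the $\psi(\xi_j^Ts)$, and these polynomials span. Choose a basis among them and invert its coefficient matrix. The dimension is $\binom{n+e}{e}$, so this takes polynomial time. ∎
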